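# How Coherent Can Cross-Validation Be? Design-Free Bounds on the Agreement of LASSO Active Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coherent rate of cross-validation is the fraction of splits in which the LASSO selects the same model as on the whole dataset. We ask which designs keep it close to one after many noise variables have been selected. For $K$-fold cross-validation with Gaussian errors, it is shown that none does. The bound is non-asymptotic and involves neither the dimension nor the correlations. For Gaussian covariates with arbitrary covariance and any validation size $n_v\le n/2$, coherence is lost once the number of selected noise variables is of larger order than $\sigma/(\lambda\sqrt{n_v})$. An exact limit law for independent covariates shows that this order is sharp. In particular, deleting one observation starts to change the model at about $\sqrt{n/\log p}$ false positives.

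## 1 Introduction

The LASSO (Tibshirani, 1996) is a standard tool for variable selection when the number of variables $p$ is large relative to the sample size $n$. Its tuning parameter $\lambda$ is usually chosen by cross-validation. Chetverikov et al. (2021) gave error bounds for the resulting estimator, and Zhu and Jiang (2026) compared the chosen penalty with the optimal one.

For model selection there is a further difficulty: the models evaluated in the splits need not be the model that is reported. Feng and Yu (2013, 2019) introduced the *coherent rate* to measure this. In their simulations it collapses soon after noise variables become active, whereas Theorem 1 of their 2013 paper assumes that all splits share one model sequence. They suggested that agreement would require stringent conditions on the design. This raises the question of what those conditions are. In particular, can correlation among the variables hold a large model in place when observations are removed?

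Several results are related. Xu et al. (2012) proved that sparse methods are unstable on worst-case data. Bach (2008) and Sun et al. (2013) used the variability of the active set for selection, and Meinshausen and Bühlmann (2010) bounded the number of stably selected noise variables under exchangeability. The closest work comes from approximate leave-one-out cross-validation. Obuchi and Kabashima (2016) argued heuristically that changes of the active set have a negligible effect. Stephenson and Broderick (2020) proved that all leave-one-out fits share one active set, for penalties that exclude every noise variable. For the elastic net with $p$ proportional to $n$, Auddy et al. (2023) bounded the number of changes from above and observed numerically that most deletions cause some change. Also in proportional dimensions, the preprint arXiv:2612.41785 derives a Poisson limit for the LASSO selection region. We know of no earlier result that forces disagreement for arbitrary designs, or that locates the model size at which it begins.

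We obtain two results. (1) The coherent rate is bounded above for an arbitrary design and mean vector, with no restricted eigenvalue, beta-min or exchangeability condition. The main tool is an entropy inequality for Gaussian measures that uses only the diagonal of the Gram matrix. (2) For independent Gaussian covariates, the limiting mean coherent rate is found exactly, for validation sizes from $1$ to $n/2$.

Section 2 gives the setup. Section 3 treats arbitrary designs, and Section 4 gives the limit law. Section 5 discusses limitations. Most proofs are in the Appendix.

## 2 Model Setup and Conditions

### 2.1 LASSO Fits and the Coherent Rate

Let $y=f+\varepsilon$, where $f\in\mathbb R^n$ and $\varepsilon\sim N(0,\sigma^2I_n)$. The $n\times p$ design $X$, with columns $X_j$, is deterministic unless stated otherwise. A split consists of a validation set $s$ of size $n_v$ and a construction set of size $n_c=n-n_v$. Subscripts $s$ and $c$ indicate their rows, and $\delta=n_v/n$. Define
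$$
\hat\beta=\arg\min_\beta\Big\{\frac{\|y-X\beta\|^2}{2n}+\lambda\|\beta\|_1\Big\},\qquad
\hat\beta^c=\arg\min_\beta\Big\{\frac{\|y_c-X_c\beta\|^2}{2n_c}+\lambda\|\beta\|_1\Big\},\tag{1}
$$
with active sets $\hat\alpha$ and $\hat\alpha^c$. The coherent rate $\mathrm{CR}(\lambda)$ is the fraction of splits with $\hat\alpha^c=\hat\alpha$. Signs need not agree.

In statements about $\mathrm{CR}$, each validation set is uniformly distributed among sets of size $n_v$ and independent of the data. This covers $K$-fold, Monte Carlo and leave-one-out cross-validation.

### 2.2 Conditions

**Condition 1. (Normalization Condition)** $\|X_j\|^2\le n$ for all $j$, $1\le n_v\le n/2$, and the problems (1) have unique solutions for every $y$.

Uniqueness holds for columns in general position, hence almost surely for continuously distributed designs (Tibshirani, 2013).

Let $\beta^\circ$ be the noiseless LASSO, that is, $\hat\beta$ computed at $y=f$.

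**Condition 2. (Margin Condition)** The set $\mathcal O\subset\{1,\dots,p\}$, of size $d_0$, and the number $\eta\in(0,1]$ satisfy
$$|X_j'(f-X\beta^\circ)|/n\le(1-\eta)\lambda\quad\text{for all } j\notin\mathcal O .$$

We call the variables outside $\mathcal O$ *noise variables* and put $\mathrm{FP}=|\hat\alpha\setminus\mathcal O|$. Condition 2 does not restrict $X$ or $f$, since $\mathcal O$ can be taken to be the set of indices violating the inequality. It sets aside the variables that the LASSO selects, or nearly selects, without any noise.

If $f=X_{\mathcal O}\beta_{\mathcal O}$ and the usual irrepresentable condition $\max_{j\notin\mathcal O}\|(X_{\mathcal O}'X_{\mathcal O})^{-1}X_{\mathcal O}'X_j\|_1\le1-\eta$ holds, then Condition 2 holds for the true model at every $\lambda$. Indeed, the noiseless fit restricted to $\mathcal O$ leaves a residual in the span of $X_{\mathcal O}$ whose correlations with those columns are at most $\lambda$.

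### 2.3 Standardization

Put
$$t=\frac{\sqrt n\,\lambda}{\sigma},\qquad \tau_k=\frac{k}{k+d_0}\,\eta t\quad(k\ge1).$$
In high dimensions $t$ is typically of order $\sqrt{\log p}$. In all formulas below, $y$ is divided by $\sigma$ and $X$ by $\sqrt n$, so that $\|X_j\|\le1$. The standardized fits $b=\sqrt n\hat\beta/\sigma$ and $b^c=\sqrt n\hat\beta^c/\sigma$ minimize
$$\tfrac12\|y-Xb\|^2+t\|b\|_1\qquad\text{and}\qquad\tfrac12\|y_c-X_cb\|^2+t_c\|b\|_1,\quad t_c=(1-\delta)t.$$
Write $w=b-b^c$. For a model $\alpha$, let $G=X_\alpha'X_\alpha$, $G_s=X_{s,\alpha}'X_{s,\alpha}$ and $G_c=G-G_s$.

We use three standard facts (Tibshirani and Taylor, 2012; Tibshirani, 2013). Under uniqueness, the active columns are linearly independent. The fit $Xb$ and the residual $r=y-Xb$ are 1-Lipschitz in $y$. When the active set is $\alpha$ with sign vector $z$,
$$b_\alpha=G^{-1}(X_\alpha'y-tz),\qquad X_\alpha'r=tz.\tag{2}$$
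These give a *separation property*: two responses that produce the same active set with different signs are at distance at least $2t$. For the construction fit the distance is at least $2t_c\ge t$.

## 3 Behavior of the Coherent Rate for Arbitrary Designs

### 3.1 Shrinkage of the Noise Coefficients

Whatever the design, the selected noise variables have small coefficients on average.

**Lemma 1.** *Under Conditions 1 and 2, for $k\ge1$ and $L\ge3$,*
$$P\Big\{\mathrm{FP}\ge k,\ \sum_{j\notin\mathcal O}|b_j|>L\cdot\mathrm{FP}/\tau_k\Big\}\le e^{-Lk/4}.$$

This alone does not imply disagreement. Removing the validation set typically moves a coefficient by about $\sqrt\delta$, which can be far smaller than $1/\tau_k$. We must rule out that correlation keeps all the coefficients small and yet away from zero.

### 3.2 The Cost of Agreement

Let $\pi$ be a nondegenerate Gaussian measure on $\mathbb R^d$. Let $U=\prod_j I_j$ be a product of open intervals, and let $B\subset U$ be a Borel set with $\pi(B)>0$. Fix $a,\omega>0$. Call coordinate $j$ *exposed in $U$* if, after a translation and possibly a reflection of the $j$-th axis, there is $a_j\in(0,a]$ such that
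$$B\subset\{x_j>0\},\qquad \pi(x_j<a_j\mid B)\ge\tfrac12,\qquad \big(-\omega,\,2\max(a_j,\omega)\big)\subset I_j .$$
Put
$$\rho=\frac{\omega}{a}\exp\{-8-16\max(a,\omega)^2\}.\tag{3}$$

**Lemma 2.** *If the inverse covariance matrix of $\pi$ has diagonal entries at most one, and $N$ coordinates are exposed in $U$, then $\pi(B)\le(1+\rho)^{-N/8}\pi(U)$.*

The next lemma lets us sum over sign patterns without paying for their number.

**Lemma 3.** *Let $U$ be open and convex. Let $B_1,B_2,\ldots\subset U$ be at mutual distance at least $2\ell$ in the Mahalanobis metric of $\pi$. If $\pi(B_i\mid U)\le e^{-g}$ for all $i$, with $g\ge0$, then*
$$\sum_i\pi(B_i\mid U)\le\exp\{2-\tfrac12\min(g,\ell\sqrt g)\}.$$

**Proposition 1.** *Assume Condition 1 and let $0<\mu\le1$. Let $F$ be the event that $\hat\alpha^c=\hat\alpha$, that $m=\mathrm{FP}\ge k$, and that*
$$\sum_{j\notin\mathcal O}|b_j|\le\frac{\mu am}{4},\qquad \#\{j\notin\mathcal O:|w_j|\ge2\omega\}\ge\mu m.\tag{4}$$
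*With $g_0=(\mu k/32)\log(1+\rho)$,*
$$P(F)\le2\exp\{2-\tfrac12\min(g_0,\,t\sqrt{g_0}/2)\}.$$
*The probability that $F$ holds and the two fits have the same signs is at most $2e^{-g_0}$.*

*Proof.* As in Lee et al. (2016), fix $\alpha$ and condition on the component of $y$ orthogonal to $X_\alpha$. We may assume that $G_c$ is invertible. Write $y=X_\alpha h+W$ with $X_\alpha'W=0$. Then $h$ is independent of $W$, and its law $\pi$ is Gaussian with inverse covariance $G$.

For sign vectors $z$ and $z'$, the two candidate solutions are
$$b_\alpha=h-tG^{-1}z,\qquad b^c_\alpha=h+G_c^{-1}(X_{c,\alpha}'W_c-t_cz').$$
Their residuals do not depend on $h$. Hence, given $W$, the set $U_z$ of those $h$ for which the full fit has signed support $(\alpha,z)$ is either empty or a translated open orthant. The same holds for the corresponding set $U^c_{z'}$ of the construction fit. On $U_z\cap U^c_{z'}$, the vector $w$ is constant.

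Let $B=B_{zz'}$ be the part of $U_z\cap U^c_{z'}$ on which $F$ holds, and suppose $\pi(B)>0$. By (4), at most $\mu m/2$ noise coordinates have $E(|b_j|\mid B)>a/2$. So at least $\mu m/2$ coordinates satisfy both
$$|w_j|\ge2\omega\qquad\text{and}\qquad\pi(|b_j|<a\mid B)\ge\tfrac12 .$$
Each of these is exposed in $U_z$ or in $U^c_{z'}$. To check this, use the coordinate $x=z_jb_j$ and put $v=z_jw_j$. The $j$-th side of $U_z$ is $(0,\infty)$. That of $U^c_{z'}$ is $(v,\infty)$ if $z'_j=z_j$, and $(-\infty,v)$ otherwise. In the latter case $0<x<v$ on $B$, so $v\ge2\omega$.

1. If $z'_j=z_j$ and $v\ge2\omega$, move the origin to $v$ and take $a_j=a$. Then $j$ is exposed in $U_z$.
2. If $z'_j=z_j$ and $v\le-2\omega$, then $j$ is exposed in $U^c_{z'}$ with $a_j=a$.
3. If $z'_j\ne z_j$ and $v\ge2a$, then $j$ is exposed in $U^c_{z'}$ with $a_j=a$.
4. If $z'_j\ne z_j$ and $v<2a$, take $a_j=v/2$. When $\pi(x<v/2\mid B)\ge1/2$, $j$ is exposed in $U^c_{z'}$. Otherwise the reflection $x\mapsto v-x$ shows that it is exposed in $U_z$.

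At least $\mu m/4$ coordinates are exposed in the same orthant. By Lemma 2, either $\pi(B_{zz'}\mid U_z)\le e^{-g_0}$ or $\pi(B_{zz'}\mid U^c_{z'})\le e^{-g_0}$.

For fixed $z$, the separation property allows us to apply Lemma 3, with $\ell=t/2$, to the sets of the first kind. For fixed $z'$, apply it to those of the second kind. This gives
$$P(F,\hat\alpha=\alpha\mid W)\le e^{2-\frac12\min(g_0,\,t\sqrt{g_0}/2)}\big\{P(\hat\alpha=\alpha\mid W)+P(\hat\alpha^c=\alpha\mid W)\big\}.$$
Take expectations and sum over $\alpha$. If $z'=z$ is required, each orthant contains only one set, and Lemma 3 is not needed. $\square$

### 3.3 Upper Bounds on the Coherent Rate

For a fixed split, the validation rows must have some influence on the selected model. Put $\nu_j^2=(G^{-1}G_sG^{-1})_{jj}$. For $\nu,\theta\in(0,1]$, define two classes of models with invertible $G$:

- $\mathcal A_1(\nu)$ contains those $\alpha$ with $\nu_j\ge\nu$ for at least three quarters of the $j\in\alpha\setminus\mathcal O$.
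- $\mathcal A_2(\nu,\theta)$ contains those $\alpha$ for which at least $\theta|\alpha|$ eigenvalues of $G^{-1}G_s$ are at least $\nu^2$.

If $G_s\succeq\nu^2G$, then $\alpha$ belongs to both classes. For a balanced split, $\nu$ is therefore of order $\sqrt\delta$.

**Theorem 1.** *Assume Conditions 1 and 2, and fix a split. Let $k\ge1$ satisfy $\tau_k\ge\tau_0>0$, and let $E_k=\{\hat\alpha^c=\hat\alpha,\ \mathrm{FP}\ge k\}$.*

*(i) With constants $C,c>0$ depending only on $\tau_0$,*
$$P\{E_k,\ \hat\alpha\in\mathcal A_1(\nu)\}\le C(k\tau_k\nu)^{-c}.$$

*(ii) Suppose $d_0\le\theta k/4$ and put $g=k\log(1+\tau_k\nu)$. With constants depending only on $\tau_0$ and $\theta$,*
$$P\{E_k,\ \hat\alpha\in\mathcal A_2(\nu,\theta)\}\le C\exp\{-c\min(g,t\sqrt g)\}.$$
*If the signs are also required to agree, the bound is $Ce^{-cg}$.*

When a fixed fraction of the data is held out at random, the requirement on the split is met automatically.

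**Corollary 1.** *Assume Conditions 1 and 2, $\delta\ge\delta_0>0$, $k\ge\max(1,16d_0/\delta_0)$ and $\tau_k\ge\tau_0$. Then*
$$E\big[\mathrm{CR}(\lambda)\,1\{\mathrm{FP}\ge k\}\big]\le C\exp\{-c\min(k,t\sqrt k)\},$$
*where $C,c>0$ depend only on $\delta_0$ and $\tau_0$.*

Thus no design condition can make $K$-fold cross-validation coherent on models dominated by many noise variables. For Gaussian covariates we can treat every validation size and every $k$.

**Corollary 2.** *Before standardization, let the rows $x_i$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ is any nonsingular correlation matrix. Let $f_i$ be any function of $x_i$, and let $\varepsilon$ be independent of $X$. Fix $\mathcal O$ and $\eta$, and let $\Omega$ be the event that Condition 2 holds. Suppose $1\le n_v\le n/2$, $\tau_k\ge\tau_0$, and $1\le q^*\le p$ with $q^*\log(ep/q^*)\le c_0n$ for a small absolute constant $c_0$. Then*
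$$E\big[\mathrm{CR}(\lambda)\,1\{\Omega,\ \mathrm{FP}\ge k,\ |\hat\alpha|\le q^*\}\big]\le C\big(k\tau_k\sqrt\delta\big)^{-c}+Ce^{-cn},$$
*where $C,c>0$ depend only on $\tau_0$.*

Since $t\sqrt\delta=\lambda\sqrt{n_v}/\sigma$, for fixed $\eta$ and $k\ge d_0$ the bound vanishes when $n\to\infty$ and $k\gg\sigma/(\lambda\sqrt{n_v})$.

If $\delta$, $\eta$ and $d_0$ are fixed and $t\to\infty$, one noise variable is enough. The bound is then summable over a geometric grid of penalties with fixed ratio whose smallest $t$ diverges, because the term $Ce^{-cn}$ comes from a single event not involving $\lambda$. The conclusion therefore also holds at any data-chosen point of such a grid. This agrees with the collapse that Feng and Yu (2013) observed at the cross-validated penalty.

## 4 Exact Coherent Rate for Independent Covariates

We now show that the order $\sigma/(\lambda\sqrt{n_v})$ cannot be reduced. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\kappa=2p\Phi(-t)$.

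**Theorem 2.** *Before standardization, let $X$ have independent $N(0,1)$ entries, independent of $\varepsilon$, and let $f=X\beta$. Keep $\sigma$, the support $\mathcal O$ of $\beta$ and $\beta_{\mathcal O}$ fixed as $n\to\infty$. Assume $p\ge n$, $\log p=O(\log n)$, $\kappa\to\infty$ and $\kappa\le\sqrt n$. Then $\mathrm{FP}/\kappa\to1$ in probability.*

*Suppose further that $1\le n_v\le n/2$ is fixed or diverges, and that*
$$\kappa t\sqrt{\delta}\to\gamma\in[0,\infty].$$
*Let $R=(\chi^2_{n_v}/n_v)^{1/2}$ in the first case and $R=1$ in the second. Then*
$$E\,\mathrm{CR}(\lambda)\to E\exp\big(-\sqrt{2/\pi}\,\gamma R\big).\tag{5}$$
*If $\gamma<\infty$, the number of variables on which $\hat\alpha$ and $\hat\alpha^c$ differ converges in law to a mixed Poisson variable with conditional mean $\sqrt{2/\pi}\,\gamma R$.*

Here $t^2\sim2\log(p/\kappa)$, so the transition occurs at
$$\mathrm{FP}\asymp\sqrt{\frac{n}{n_v\log p}}.$$
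For $n_v\to\infty$, the limit (5) is $\exp(-\sqrt{2/\pi}\,\gamma)$. Its exponent has the same order as $g$ in Theorem 1(ii) with $k\asymp\kappa$ and $\nu\asymp\sqrt\delta$.

For leave-one-out cross-validation, the limit is
$$2e^{\gamma^2/\pi}\,\Phi\big(-\sqrt{2/\pi}\,\gamma\big)\sim1/\gamma\qquad(\gamma\to\infty).$$
The decay is slow because an observation with a small error can be deleted with little effect. Hence the polynomial bound of Corollary 2 cannot be made exponential.

## 5 Discussion

For a given number of noise variables and a given margin, no Gaussian covariance structure postpones the loss of coherence beyond the order at which independent covariates lose it. Agreement on heavily overfitted models therefore cannot be secured in $K$-fold cross-validation by assumptions on the design. It must be built into the procedure, as Feng and Yu (2013) do by reusing the whole-data model sequence. Theorem 2 also shows that a typical leave-one-out fit keeps the same model well beyond the exact recovery regime of Stephenson and Broderick (2020).

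The results concern the LASSO with Gaussian errors and a penalty shared across splits. Folded-concave penalties, logistic regression and alignment by position on the path are not covered. The constants in Section 3 establish rates and are too crude for numerical use. We do not know whether the term $t\sqrt g$, which comes from possible sign changes, can be removed.

## 6 Appendix

### 6.1 Proof of Lemma 1

*Proof.* We compare with the noiseless LASSO, as in van de Geer (2017), using a Gaussian change of variables of the type studied by Ramer (1974).

Let $b^\circ$ and $r^\circ$ be the standardized noiseless solution and residual, and put $D(\varepsilon)=X(b-b^\circ)$. The map $D$ is 1-Lipschitz. By (2), its derivative is almost everywhere a projection of rank $|\hat\alpha|$. Hence $\varepsilon\mapsto\varepsilon-D/2$ is injective with Jacobian $2^{-|\hat\alpha|}$, and
$$E\big[2^{-|\hat\alpha|}\exp(\varepsilon'D/2-\|D\|^2/8)\big]\le1.$$
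Since $\varepsilon=D+r-r^\circ$, the KKT conditions and Condition 2 give
$$\varepsilon'D=\|D\|^2+(t\|b\|_1-b'X'r^\circ)+(t\|b^\circ\|_1-b^{\circ\prime}X'r)\ge\|D\|^2+\eta t\sum_{j\notin\mathcal O}|b_j|.$$
So $Y=2^{-|\hat\alpha|}\exp(\eta t\sum_{j\notin\mathcal O}|b_j|/2)$ has mean at most one. On the event in the lemma, with $m=\mathrm{FP}$, we have $|\hat\alpha|\le m(k+d_0)/k$. Therefore
$$\log Y\ge(L/2-\log2)\,m(k+d_0)/k\ge Lk/4,$$
and Markov's inequality applies. $\square$

### 6.2 Proof of Lemma 2

*Proof.* Translate and reflect the axes as in the definition. Put $M_j=\max(a_j,\omega)$, $M=\max(a,\omega)$ and $q=\min(1/4,\rho)$. Draw $Z$ from $\pi(\cdot\mid B)$. Given $Z$, form $Z^*$ by moving the exposed coordinates independently, as follows.

A coordinate with $Z_j\ge a_j$ stays fixed. A coordinate with $Z_j=x<a_j$ moves to a uniform point of $(-\omega,0)$ with probability $q$. It moves to a uniform point of $(M_j,2M_j)$ with probability
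$$q\,\frac{x+\omega/2}{3M_j/2-x}\le3q,$$
and otherwise stays fixed.

Then $Z^*\in U$. Given $Z$, the displacements are independent, with mean zero and variance at most $16qM^2$. Write $\pi(x)$ for the density. In the expansion of the quadratic function $\log\pi$, the linear and off-diagonal terms have mean zero, so
$$E\log\pi(Z)-E\log\pi(Z^*)\le8qM^2N.\tag{6}$$

The move of coordinate $j$ sends Lebesgue measure on $(0,\infty)$ to a measure with a density $\psi_j$. This density equals $qa_j/\omega$ on $(-\omega,0)$ and is at most $1+3q$ on $(0,\infty)$. Apply the data processing inequality to the law of $Z$ and to Lebesgue measure on the set where all exposed coordinates are positive. With $H$ denoting differential entropy, it gives
$$H(Z^*)-H(Z)\ge-\sum_jE\log\psi_j(Z_j^*)\ge N\Big\{\frac q2\log\frac{\omega}{qa}-3q\Big\}.\tag{7}$$
Here we used $P(Z_j^*<0)\ge q/2$ and $\omega\ge qa$. The entropies are finite because both densities are bounded and have second moments.

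The relative entropy of $Z$ with respect to $\pi$ is $-\log\pi(B)$. That of $Z^*$ is at least $-\log\pi(U)$. By (3), (6) and (7),
$$\log\frac{\pi(U)}{\pi(B)}\ge Nq\Big\{1+\frac12\log\frac\rho q\Big\}.$$
The right side equals $N\rho$ if $\rho\le1/4$, and $(N/8)\log(4e^2\rho)$ otherwise. Both are at least $(N/8)\log(1+\rho)$. $\square$

### 6.3 Proof of Lemma 3

*Proof.* A Gaussian measure conditioned on a convex set satisfies the Gaussian isoperimetric inequality (Bakry and Ledoux, 1996): the open $\ell$-neighborhood of a set of measure $\Phi(-x)$ has measure at least $\Phi(\ell-x)$.

The claim is trivial for $g<4$, so let $g\ge4$. Discard null sets and write $\pi(B_i\mid U)=\Phi(-x_i)$. Since $\Phi(-x)\ge e^{-x^2}$ for $x\ge2$, we have $x_i\ge\sqrt g$. With $\ell_0=\min(\ell,\sqrt g)$,
$$\Phi(\ell-x_i)\ge e^{\ell_0x_i-\ell_0^2/2}\,\Phi(-x_i)\ge e^{\ell_0\sqrt g/2}\,\Phi(-x_i).$$
The neighborhoods are disjoint, so the left sides sum to at most one. $\square$

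### 6.4 Proof of Theorem 1

*Proof.* Write $\tau=\tau_k$, $u=\tau\nu$ and $v=(1+u)^{1/3}$. For a fraction $\mu$ chosen below, take $L=3v$ and $a=12v/(\mu\tau)$. Since $u\le\tau$ and $\tau\ge\tau_0$, the number $a$ is bounded by a constant. Thus for $\omega\le1$,
$$c\,\tau\omega/v\le\rho\le t.\tag{8}$$
By Lemma 1, the probability that $\mathrm{FP}\ge k$ and the first inequality in (4) fails is at most $e^{-3kv/4}$. In view of Proposition 1, it remains to bound the probability that the second fails. Condition on $y_c$. This fixes $b^c$, $\alpha=\hat\alpha^c$ and $m=|\alpha\setminus\mathcal O|\ge k$, while $y_s$ remains Gaussian with identity covariance.

(i) Take $\mu=1/2$. By (2), when the full fit has signed support $(\alpha,z)$, the coordinate $w_j$ is affine in $y_s$. Its gradient has norm $\nu_j$ and does not depend on $z$.

Restrict $y_s$ to a line parallel to this gradient. For each $z$, the points with signed support $(\alpha,z)$ and $|w_j|<2\omega$ have Lebesgue measure at most $4\omega/\nu_j$. These sets are $2t$ apart for different $z$. The sum of $\phi$ over points that are $2t$ apart is at most $1+1/t$. Hence
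$$P\{\hat\alpha=\alpha,\ |w_j|<2\omega\mid y_c\}\le4(1+1/t)\,\omega/\nu_j .$$
If $\alpha\in\mathcal A_1(\nu)$ and the second inequality in (4) fails, more than $m/4$ indices in $\alpha\setminus\mathcal O$ have both $\nu_j\ge\nu$ and $|w_j|<2\omega$. By Markov's inequality, this and $\hat\alpha=\alpha$ occur together with probability at most $C\omega/\nu$.

We may assume $\Gamma=ku\ge1$. Choose $\omega=\nu\Gamma^{-1/3}$. Since $kv\ge\Gamma^{1/3}$, both failure probabilities are at most $C\Gamma^{-1/3}$. From (8) and $v\le(2\Gamma)^{1/3}$ we get $k\rho\ge c\Gamma^{1/3}$. Therefore
$$g_0\ge c\log(1+k\rho)\ge c\log(1+c\Gamma^{1/3}),\qquad t^2g_0\ge\frac{c\,t^2k\rho}{1+t}\ge c\,\Gamma^{1/3}.$$
Proposition 1 now gives $P(F)\le C\Gamma^{-c}$.

(ii) Take $\mu=\theta/4$ and $\omega=16^{-2/\theta}\nu/(2v)$, and let $\alpha\in\mathcal A_2(\nu,\theta)$. If the second inequality in (4) fails, there is a set $J$ with $\alpha\cap\mathcal O\subset J\subset\alpha$ and $|J|\le\theta m/2$ such that $|w_j|<2\omega$ on $\alpha\setminus J$.

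Fix $J$ and $z$, and define $w$ by the affine formula (2). Then $X_\alpha w_\alpha$ is Gaussian with covariance $X_\alpha G^{-1}G_sG^{-1}X_\alpha'$, whose nonzero eigenvalues are those of $G^{-1}G_s$. The eigenvectors with eigenvalues at least $\nu^2$ span a space of dimension at least $\theta m$. This space contains a subspace $V$ of dimension $d=\lceil\theta m/2\rceil$ orthogonal to the columns $X_J$. The projection of $X_\alpha w_\alpha$ on $V$ has density at most $(2\pi\nu^2)^{-d/2}$.

On the event considered, this projection lies in a fixed Minkowski sum of at most $m$ segments, each of length at most $4\omega$. The volume of such a sum is the sum of the absolute determinants of all $d$-subsets of the segments. By Hadamard's inequality it is at most $2^m(4\omega)^d$.

There are at most $2^m$ choices of $J$ and $4^m$ choices of $z$. The failure probability is therefore at most
$$16^m(2\omega/\nu)^{\theta m/2}=v^{-\theta m/2}\le e^{-\theta g/6}.$$
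Also $e^{-3kv/4}\le e^{-g/4}$. Finally, (8) gives $\rho\ge cu(1+u)^{-2/3}$, so $g_0\ge cg$. Both assertions follow from Proposition 1. $\square$

### 6.5 Proofs of the Corollaries

In both proofs it suffices to consider one random split.

*Proof of Corollary 1.* Condition on $y$, and take $\alpha=\hat\alpha$ with $d=|\alpha|\ge k$. The trace of $G^{-1}G_s$ is the sum over $s$ of the leverages of $X_\alpha$. The $n$ leverages lie in $[0,1]$ and total $d$. The Chernoff bound, which remains valid for sampling without replacement (Hoeffding, 1963), shows that the trace is at least $\delta d/2$ except with probability $e^{-\delta d/8}$.

The eigenvalues lie in $[0,1]$, so at least $\delta_0d/4$ of them are then at least $\delta_0/4$. Apply Theorem 1(ii), conditionally on the split, with $\theta=\nu^2=\delta_0/4$. $\square$

*Proof of Corollary 2.* The singular values of an $N\times d$ standard Gaussian matrix, $d\le N$, are within $\sqrt d+x$ of $\sqrt N$ except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). By a union bound, outside an event of probability $Ce^{-cn}$,
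$$\Sigma_{\alpha\alpha}/4\preceq G_c\preceq G\preceq2\Sigma_{\alpha\alpha}\qquad\text{for all }|\alpha|\le q^*.\tag{9}$$
We have
$$X_{s,\alpha}G^{-1}=(I+X_{s,\alpha}G_c^{-1}X_{s,\alpha}')^{-1}X_{s,\alpha}G_c^{-1}.$$
Under (9) the matrix in parentheses has norm at most $8$. Thus $\nu_j\ge\|X_{s,\alpha}G_c^{-1}e_j\|/8$, where $e_j$ is a coordinate vector.

Condition on the construction data and take $\alpha=\hat\alpha^c$ with $G_c\preceq2\Sigma_{\alpha\alpha}$. The vector $X_{s,\alpha}G_c^{-1}e_j$ has independent centered Gaussian entries with variance at least $(G_c^{-1})_{jj}/(2n)\ge1/(4n)$. Uniformly in $n_v$, $P(\chi^2_{n_v}/n_v<256x^2)\le Cx$. Markov's inequality therefore gives
$$P\{(9)\text{ holds},\ |\hat\alpha^c|\le q^*,\ \hat\alpha^c\notin\mathcal A_1(x\sqrt\delta)\}\le Cx.$$
We may assume $k\tau_k\sqrt\delta\ge1$. Take $x=(k\tau_k\sqrt\delta)^{-1/2}$ and apply Theorem 1(i) conditionally on $X$. Under (9), Condition 1 holds after dividing $X$ and $\lambda$ by $\sqrt2$. This preserves the active sets and the margin, and changes $\tau_k$ and $\nu_j$ by factors of $\sqrt2$. $\square$

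### 6.6 Proof of Theorem 2

*Proof.* We compute factorial moments by deleting columns. Hu and Lu (2020) used column deletion to obtain a Poisson law in a decoding problem.

Call an event *overwhelming* if its complement has probability $O(n^{-M})$ for every $M$. Write $A\prec B$ if $|A|\le(\log n)^CB$ on an overwhelming event, for some constant $C$. The assumptions give $t\asymp\sqrt{\log n}$ and $2p\phi(t)\sim\kappa t$.

Until Step 5, assume $\gamma<\infty$. Then $t^2\delta\to0$ and $\kappa\delta\to0$. These two limits are used only in statements involving the construction fit.

*Step 1: error and sparsity.* Consider either fit, with any fixed number of noise columns deleted. Let $\xi$ be its standardized estimation error. Suppressing the subscript $c$, we claim that
$$\|\xi\|+\|X\xi\|\prec\sqrt\kappa,\qquad\|b\|_0\prec\kappa.\tag{10}$$

The penalty lies in $[t-1/t,t]$. Let $S=\mathcal O\cup\{j:|X_j'\varepsilon|>t-2/t\}$. Overwhelmingly $\|\varepsilon\|^2/n\le1+n^{-1/3}$. Given such an $\varepsilon$, the noise variables belong to $S$ independently, each with probability $O(\kappa/p)$. Hence $|S|\prec\kappa$. The KKT conditions give
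$$\|X\xi\|^2+\|\xi_{S^c}\|_1/t\le(\|X'\varepsilon\|_\infty+t)\|\xi_S\|_1\prec\sqrt\kappa\,\|\xi\|.$$
By Raskutti et al. (2010), with probability at least $1-Ce^{-cn}$, all vectors $x$ satisfy $\|Xx\|\ge c\|x\|-C\sqrt{\log p/n}\,\|x\|_1$. Since $\|\xi\|_1\prec\sqrt\kappa\|\xi\|$ and $\kappa\le\sqrt n$, the first part of (10) follows.

By the singular value bound quoted above, overwhelmingly every set of at most $n^{3/4}$ columns has Gram eigenvalues in $[1/2,2]$. Each active $j\notin S$ has $|X_j'X\xi|\ge1/t$. Any $N\le n^{3/4}$ such variables thus satisfy $N/t^2\le2\|X\xi\|^2\prec\kappa$. This proves the second part. By (10), both fits overwhelmingly contain $\mathcal O$.

*Step 2: comparison of residuals.* Delete a set $J$ of $q$ noise columns, where $q$ is fixed. In this step $b,b^c,r,r^c$ refer to the reduced design. Put $e=\varepsilon_s-X_s\xi^c$. Subtracting the two KKT systems and using monotonicity of the subdifferential gives
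$$\|Xw\|^2\le(\|X_s'e\|_\infty+\delta t)\|w\|_1.$$
The validation rows are independent of $\xi^c$. Bernstein's inequality and (10) therefore yield
$$\|X_s'e\|_\infty\prec\sqrt\delta+\delta\sqrt\kappa\prec\sqrt\delta,\qquad\|X_s\xi^c\|\prec\sqrt{\kappa\delta}.$$
Sparsity gives $\|w\|_1\prec\sqrt\kappa\|Xw\|$, so $\|Xw\|\prec\sqrt{\kappa\delta}$. Listing the construction rows first, we obtain
$$r=(r^c,\varepsilon_s)+\zeta,\qquad\|\zeta\|\prec\sqrt{\kappa\delta}.\tag{11}$$

For $j\in J$, put $T_j=X_j'r$ and $T_j^c=X_{c,j}'r^c/(1-\delta)$. Given $\varepsilon$ and the reduced design, the pairs $(T_j,T_j^c)$ are independent, identically distributed, centered Gaussian vectors. Let $R_n^2=\|\varepsilon_s\|^2/n_v$. By (10) and (11), their conditional moments satisfy
$$\begin{gathered}\operatorname{Var}T_j=1+O(n^{-1/5}),\qquad \operatorname{sd}(T_j-T_j^c)=\sqrt\delta\,\{R_n+o(1)\},\\ |\operatorname{Cov}(T_j,T_j-T_j^c)|\le C\delta(1+R_n^2)+n^{-1/5}\sqrt\delta,\end{gathered}\tag{12}$$
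uniformly on an overwhelming event. We include in this event the bound $\|\varepsilon_s\|^2\le2n_v+(\log n)^2$, so that $t^2\delta R_n^2\to0$ uniformly.

*Step 3: one variable.* Let $\epsilon_n=n^{-1/4}\sqrt\delta$. For $\epsilon=\pm\epsilon_n$, define
$$N_j(\epsilon)=\{\max(|T_j|,|T_j^c|)>t-\epsilon,\ \min(|T_j|,|T_j^c|)\le t+\epsilon\}.$$
Write $T_j-T_j^c=aT_j+\varsigma Z$, where $\varsigma\ge0$ and $Z$ is standard normal and independent of $T_j$. By (12), $t\varsigma\to0$, $t^2a\to0$, and
$$t|a|=o(\sqrt\delta)(1+R_n^2),\qquad\varsigma=\sqrt\delta\,\{R_n+o(1)(1+R_n^2)\}.$$
The event $|\varsigma Z|\le t/2$ is overwhelming. Given such a $Z$, the event $N_j(\epsilon)$ says that $T_j$ lies in one of two intervals. They lie within $2|\varsigma Z|+o(1/t)$ of $t$ and $-t$, and each has length
$$|\varsigma Z|\{1+o(1)\}+O(t|a|+\epsilon_n).$$
On these intervals the density of $T_j$ is $\phi(t)\exp\{O(t\varsigma|Z|)+o(1)\}$. Integrating over $Z$, the conditional probability $P_\epsilon$ of $N_j(\epsilon)$ satisfies
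$$pP_\epsilon=\sqrt{2/\pi}\,\gamma R_n+o(1)(1+R_n^2).\tag{13}$$

*Step 4: restoring the columns.* For $j\in J$, define $\tilde T_j$ and $\tilde T_j^c$ in the same way, but from the fits with only column $j$ deleted. By the KKT conditions and uniqueness, $j\in\hat\alpha$ if and only if $|\tilde T_j|>t$, and $j\in\hat\alpha^c$ if and only if $|\tilde T_j^c|>t$.

Let $x$ be the change in the full-data solution when the columns $J\setminus\{j\}$ are restored. Subtracting the KKT systems gives
$$\|Xx\|^2\le\sum_{l\in J\setminus\{j\}}|x_l|\,(|T_l|-t)_+ .$$
The vector $x$ is sparse by (10), so overwhelmingly $\|Xx\|\le C\max_{l\in J}(|T_l|-t)_+$. Moreover, $Xx$ is independent of $X_j$. The same argument applies to the construction fit. Consequently
$$\max_{j\in J}\big(|\tilde T_j-T_j|+|\tilde T_j^c-T_j^c|\big)\prec n^{-1/2}Q,\qquad Q=\max_{l\in J}\{\max(|T_l|,|T_l^c|)-t\}_+.\tag{14}$$
Also $|T_l-T_l^c|\prec\sqrt\delta$ by (12).

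Suppose that $J\subset\hat\alpha\triangle\hat\alpha^c$. Then $\min(|\tilde T_l|,|\tilde T^c_l|)\le t$ for each $l\in J$, so $Q\prec\sqrt\delta+n^{-1/2}Q$ and hence $Q\prec\sqrt\delta$. The bound $Q\prec\sqrt\delta$ also holds if all the events $N_j(-\epsilon_n)$ occur. In either case the left side of (14) is below $\epsilon_n$. Therefore, on an overwhelming event,
$$\bigcap_{j\in J}N_j(-\epsilon_n)\ \subset\ \{J\subset\hat\alpha\triangle\hat\alpha^c\}\ \subset\ \bigcap_{j\in J}N_j(\epsilon_n).$$

All moments of $R_n$ converge to those of $R$. By (13) and conditional independence, the $q$-th factorial moment of $|(\hat\alpha\triangle\hat\alpha^c)\setminus\mathcal O|$ converges to $E(\sqrt{2/\pi}\,\gamma R)^q$. These are the factorial moments of the stated mixed Poisson law. They determine it, since $R$ has Gaussian tails. As $E\,\mathrm{CR}(\lambda)=P(\hat\alpha^c=\hat\alpha)$, this proves (5) for $\gamma<\infty$.

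*Step 5: the remaining assertions.* For the full fit alone, with no restriction on $\delta$, the arguments above give $|\tilde T_j-T_j|\prec n^{-1/2}$ and $\operatorname{Var}T_j=1+O(n^{-1/5})$. Thus $P(J\subset\hat\alpha)\sim(\kappa/p)^q$ for $q=1,2$. Chebyshev's inequality gives $\mathrm{FP}/\kappa\to1$.

Finally, let $\gamma=\infty$. The sample covariances converge uniformly and $d_0$ is fixed. Hence the irrepresentable condition holds with $\eta=1/2$ with probability tending to one. Corollary 2, with $k=\lceil\kappa/2\rceil$ and $q^*=\lfloor n^{3/4}\rfloor$, gives $E\,\mathrm{CR}(\lambda)\to0$. $\square$
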